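# A Short Convergence Proof for VpQ-Learning in Cloud Resource Pricing

Claude

*Autonomous unpublished manuscript*

***Abstract*— VpQ-learning, the cloud pricing algorithm of Xie and Lui, follows each Q-learning update with a projection that keeps the estimate monotone in the state. The projection can overwrite an accurate entry with an inaccurate one. *Why does the algorithm still converge?* We give a short answer. An entry can be raised only by its lower neighbor, so the smallest state with the worst asymptotic overestimate cannot inherit that error. One scalar inequality at this state shows that the worst error is zero. In the model of Xie and Lui (finitely many states and prices, discounting, and a positive network externality), this proves almost sure convergence to the optimal Q function whenever the learning rates satisfy the Robbins–Monro conditions at every state-price pair. We deduce their convergence theorem in full, including the existence of admissible rates under their nondegeneracy conditions on demand. Beyond the Bellman equation, we quote only two classical martingale facts. Convergence of ordinary Q-learning is not assumed.**

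***Index Terms*— Almost sure convergence, cloud pricing, monotone projection, Q-learning.**

## I. Introduction

A cloud provider that does not know its demand must learn its prices from its own transactions. Xie and Lui [1] modeled this task as a discounted Markov decision process (MDP) whose state is the number of resource units in use. The optimal Q function of this MDP is monotone in the state, and their VpQ-learning algorithm restores this monotonicity after every update. Their main theorem [1, Th. 5] says that the algorithm converges to an optimal policy, under nondegeneracy conditions on demand and suitable learning and exploration rates.

A proof has to settle two questions. The first is: *Can the projection sustain an error forever?* Progress at one state may be erased by a visit to another, and the learning rates at different states need not be comparable. The second is: *How does the noise average out when entries keep being overwritten?* An entry is no longer a weighted average of its own samples. We answer both questions by examining a single, well-chosen entry. This article makes three contributions.

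1) We prove that the estimate converges under the externality assumption of [1] and the Robbins–Monro conditions (Theorem 1). The argument reduces to the inequality $x_{t+1}^+\le(1-\alpha_t)x_t^+$ for one scalar sequence.
2) We obtain the required monotonicity from one coupling (Lemma 1). For the purpose of convergence, this replaces Lemmas 1–5, Theorem 2, and Corollary 1 of [1].
3) We recover all of [1, Th. 5], with explicit admissible rates (Theorem 2). The initial estimate need not be monotone.

Section II reviews earlier proofs, and Section III recalls the model. Section IV treats monotonicity, Section V states the convergence results, and Section VI closes the discussion. The Appendix contains all proofs.

## II. Related Work

There are several proofs that ordinary Q-learning converges. Watkins and Dayan [2] constructed an auxiliary MDP, the action-replay process, and Regehr and Ayoub [3] gave an elementary account of that method. Tsitsiklis [4] (see also [5]) trapped the iterates in a shrinking sequence of boxes, using auxiliary recursions for the drift and the noise at each stage. The recent survey [6] controls the noise through martingale tails and summation by parts. These results do not cover an algorithm that overwrites unvisited entries.

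Projections that preserve monotonicity also have a long history. Papadaki and Powell [7] used one to estimate monotone functions, and Topaloglu and Powell [8] used one to estimate the slopes of concave functions. Kunnumkal and Topaloglu [9], [10] analyzed Q-learning with Euclidean and max-norm projections. Xie, Li, and Lui [11] analyzed Q-learning with a forward projection for choosing discounts.

Apart from [1], the closest work is that of Jiang and Powell [12]. They proved convergence for the same projection, on a partially ordered state space and with a finite horizon. Their proof builds on [4] and on Nascimento and Powell [13]. It combines an induction over bounding sequences, auxiliary noise and comparison processes, and a further induction along the order of the states. The idea that an entry is raised only from below, so that the order can be used to control the projection, comes from this line of work. Our simplification is to apply it once, at the smallest state that attains the worst asymptotic error. This removes both inductions, the bounding sequences, and the comparison processes. The proof of [1, Th. 5] is in a supplementary file that was not available to us, so our comparison of convergence arguments is with the other works above.

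Our remaining tools are standard. Absorbing noise into the iterate through a tail sum is the perturbed-state device of stochastic approximation [14]. Passing to the limit superior is a familiar way to use a contraction. Propagating monotonicity through value iteration is classical; see [15, Sec. 4.7] and [12, Prop. 3.1].

## III. System Model

This section recalls the pricing model of [1] and its optimality conditions. Table I collects the symbols used most often.

TABLE I
Main Notations

| Symbol | Meaning |
|---|---|
| $\mathcal S,\ \widetilde{\mathcal A}$ | state space, finite price set |
| $\delta,\ T,\ Q^*$ | discount factor, Bellman operator, optimal Q function |
| $\gamma_t,\ \epsilon_t$ | learning rate, exploration probability |
| $Q_t$ | estimate at the start of slot $t$ |
| $Z_t$ | estimate after the update in slot $t$, before projection |
| $e_t,\ z_t$ | the errors $Q_t-Q^*$ and $Z_t-Q^*$ |
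| $\lVert\cdot\rVert,\ x^+$ | maximum norm, $\max\{x,0\}$ |

### A. States, Prices, and Demands

The provider owns $S\ge1$ units. The state $s\in\mathcal S=\{0,\dots,S\}$ counts the units currently held by users. In each time slot the provider posts a price $a$ from a set $\widetilde{\mathcal A}\subset[0,A]$ of finite size $M$.

A random number $N_p\in\{0,1,\dots\}$ of potential orderers arrives, with distribution function $F_{N_p}(\cdot|s)$. Independently, each of the $s$ holders renews with probability $P_r(a)$, and each potential orderer orders with probability $P_o(a)$. If there are $N_r$ renewals and $N_o$ orders, the next state is

$$s'=\min\{S,\ N_r+N_o\},\tag{1}$$

and the provider earns $as'$. We write $p(\cdot|s,a)$ for the law of $s'$. The following is the standing assumption of [1].

**Assumption 1:** $F_{N_p}(k|s+1)\le F_{N_p}(k|s)$ for all $k$ and all $s<S$.

This is the positive network externality: a busier system attracts stochastically more potential orderers.

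### B. Optimality Conditions

The provider maximizes its expected revenue with discount factor $\delta\in(0,1)$. For $Q:\mathcal S\times\widetilde{\mathcal A}\to\mathbb R$, define

$$(TQ)(s,a)\triangleq\sum_{j\in\mathcal S}p(j|s,a)\Big[aj+\delta\max_{b}Q(j,b)\Big].\tag{2}$$

Since $|\max_bQ(j,b)-\max_bQ'(j,b)|\le\|Q-Q'\|$, we have $\|TQ-TQ'\|\le\delta\|Q-Q'\|$. Hence $T$ has a unique fixed point $Q^*=\lim_nT^n0$. Let

$$\mathcal A^*(s)\triangleq\arg\max_aQ^*(s,a).$$

A stationary policy that chooses a price in $\mathcal A^*(s)$ at every state $s$ is optimal [15, Sec. 6.2].

## IV. Optimal Revenue & Monotonicity

Call $Q$ *monotone* if $Q(s,a)$ is nondecreasing in $s$ for every $a$. The convergence proof needs just one structural property of the model.

**Lemma 1:** Under Assumption 1, $Q^*$ is monotone.

The reason is that, when users make the same random choices, a system with more holders receives at least as many renewals and orders. No formula for the demand distribution is required.

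## V. Convergence of the Inferred Pricing Decisions

We first describe what the projection does to the error. We then state the convergence of the estimate and its consequences for pricing.

### A. The Algorithm and Its Projection

Algorithm 1 is [1, Algorithm 2], written with time indices.

**Algorithm 1** VpQ-Learning

Fix $s_0$ and a real table $Q_0$. For $t=0,1,\dots$, with rates $\epsilon_t,\gamma_t\in(0,1)$:

1. With probability $\epsilon_t$, draw $a_t$ uniformly from $\widetilde{\mathcal A}$. Otherwise choose $a_t\in\arg\max_aQ_t(s_t,a)$.
2. Observe $s_{t+1}$ and put $y_t=a_ts_{t+1}+\delta\max_bQ_t(s_{t+1},b)$.
3. Put $Z_t(s_t,a_t)=(1-\gamma_t)Q_t(s_t,a_t)+\gamma_ty_t$, and let $Z_t=Q_t$ at all other pairs. Initialize $Q_{t+1}\leftarrow Z_t$.
4. For $j=s_t+1$ up to $S$, set $Q_{t+1}(j,a_t)\leftarrow\max\{Z_t(j,a_t),\,Q_{t+1}(j-1,a_t)\}$.
5. For $j=s_t-1$ down to $0$, set $Q_{t+1}(j,a_t)\leftarrow\min\{Z_t(j,a_t),\,Q_{t+1}(j+1,a_t)\}$.

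As usual, the rates may depend on the past. Let $\mathcal G_t$ be the history just before $a_t$ is drawn; it determines $s_t$, $Q_t$, and $\epsilon_t$. Let $\mathcal F_t$ be the history just before the demand of slot $t$ is drawn; it also determines $a_t$ and $\gamma_t$. Thus $\mathcal G_t\subseteq\mathcal F_t\subseteq\mathcal G_{t+1}$, and given $\mathcal F_t$, the state $s_{t+1}$ has law $p(\cdot|s_t,a_t)$. Put $e_t\triangleq Q_t-Q^*$ and $z_t\triangleq Z_t-Q^*$.

**Lemma 2:** Under Assumption 1, for all $t,s,a$,

$$\min\{z_t(s,a),\,e_{t+1}(s+1,a)\}\le e_{t+1}(s,a)\le\max\{z_t(s,a),\,e_{t+1}(s-1,a)\},\tag{5}$$

where a term is omitted if its state lies outside $\mathcal S$.

Lemma 2 says that the projection passes overestimates only upward and underestimates only downward.

### B. Convergence to the Optimal Price

Let $\tilde\epsilon_t(s,a)$ and $\tilde\gamma_t(s,a)$ equal $\epsilon_t$ and $\gamma_t$ when $(s_t,a_t)=(s,a)$, and zero otherwise. The rate conditions of [1] are that, almost surely, for every $(s,a)$,

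$$\tilde\epsilon_t(s,a)\to0,\qquad\sum_t\tilde\epsilon_t(s,a)=\infty,\tag{3}$$

$$\sum_t\tilde\gamma_t(s,a)=\infty,\qquad\sum_t\tilde\gamma_t^2(s,a)<\infty.\tag{4}$$

**Theorem 1:** Suppose Assumption 1 and Condition (4) hold. Then, for every $s_0$ and $Q_0$, Algorithm 1 satisfies $Q_t\to Q^*$ almost surely.

Theorem 1 asks for no relation between the learning rates at different pairs. It also allows $Q^*$ to take equal values at neighboring states, where the projection may remain active forever.

The next statement is [1, Th. 5]. Its hypotheses are those of [1, Lemma 7], which that theorem cites as "theorem 7." We include the existence claim of that lemma as well.

**Theorem 2:** Suppose Assumption 1 holds, and fix any $s_0$ and $Q_0$.

1) If $0<P_r(a)<1$ and $0<P_o(a)<1$ for all $a\in\widetilde{\mathcal A}$, and $F_{N_p}(0|0)<1$, then (3) and (4) hold for

$$\epsilon_t=(1+n_t)^{-1/2},\qquad\gamma_t=(1+m_t)^{-1}.\tag{6}$$

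Here $n_t$ and $m_t$ count the visits to $s_t$ and to $(s_t,a_t)$, respectively, in slots $0,\dots,t$.

2) For every choice of rates satisfying (3) and (4), Algorithm 1 converges to an optimal policy. Precisely, almost surely, $Q_t\to Q^*$, every policy that is greedy for $Q_t$ is optimal for all sufficiently large $t$, and
$$\mathbb P[a_t\in\mathcal A^*(s_t)\mid\mathcal G_t]\to1.$$

Theorem 2 shows that, after a finite random time, a suboptimal price is posted only during exploration, and the probability of exploring tends to zero. The proof of part 2 does not use the divergence requirement in (3).

## VI. Conclusion

This article gives a short, complete proof of the convergence theorem for VpQ-learning. Under the positive externality, $Q^*$ is monotone, so the projection moves errors of each sign in one direction only. An extreme state would therefore have to sustain the worst error through its own updates. Discounting and the Robbins–Monro conditions rule this out.

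Like the theorem it proves, the argument is asymptotic and concerns finitely many states and prices. It does not quantify the speedup over Q-learning observed in the experiments of [1].

## Appendix: Proofs

We use two classical facts. Let $(\mathcal H_t)$ be a filtration, and let the $X_t$ be $\mathcal H_{t+1}$-measurable random variables bounded in absolute value by a common constant.

**Fact 1** (martingale convergence [16, Sec. 12.13]): If $\mathbb E[X_t|\mathcal H_t]=0$ for all $t$, then $\sum_tX_t$ converges almost surely on the event $\{\sum_t\mathbb E[X_t^2|\mathcal H_t]<\infty\}$.

**Fact 2** (conditional Borel–Cantelli lemma [17]): If $X_t\ge0$ for all $t$, then $\sum_tX_t=\infty$ almost surely on the event $\{\sum_t\mathbb E[X_t|\mathcal H_t]=\infty\}$.

Fact 2 is needed only for part 1 of Theorem 2.

### A. Proof of Lemma 1

Fix $a$, and take independent uniform variables $U,U_1,U_2,\dots,V_1,V_2,\dots$ on $(0,1)$. The variable $N(s)=\min\{k:F_{N_p}(k|s)\ge U\}$ has distribution function $F_{N_p}(\cdot|s)$, and it is nondecreasing in $s$ by Assumption 1. Hence

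$$J(s)=\min\Big\{S,\ \sum_{i=1}^{s}\mathbf 1\{U_i\le P_r(a)\}+\sum_{i=1}^{N(s)}\mathbf 1\{V_i\le P_o(a)\}\Big\}$$

is nondecreasing in $s$, and by (1) it has law $p(\cdot|s,a)$. If $Q$ is monotone, then, since $a\ge0$,

$$(TQ)(s,a)=\mathbb E\Big[aJ(s)+\delta\max_bQ(J(s),b)\Big]$$

is nondecreasing in $s$. Thus every $T^n0$ is monotone, and so is the limit $Q^*$. ∎

### B. Proof of Lemma 2

If $e_{t+1}(s,a)>z_t(s,a)$, the entry was raised in step 4. Then $s>0$ and $Q_{t+1}(s,a)=Q_{t+1}(s-1,a)$. Lemma 1 gives $Q^*(s,a)\ge Q^*(s-1,a)$, so $e_{t+1}(s,a)\le e_{t+1}(s-1,a)$.

If $e_{t+1}(s,a)<z_t(s,a)$, the entry was lowered in step 5. Then $s<S$ and $Q_{t+1}(s,a)=Q_{t+1}(s+1,a)$, so Lemma 1 gives $e_{t+1}(s,a)\ge e_{t+1}(s+1,a)$. ∎

### C. Proof of Theorem 1

*1) The noise series converges.* Let $K=\max\{\|Q_0\|,\,AS/(1-\delta)\}$. If $\|Q_t\|\le K$, then $|y_t|\le AS+\delta K\le K$. Step 3 averages, and steps 4 and 5 only copy entries. Hence $\|Q_t\|\le K$ for all $t$.

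Put $w_t=y_t-(TQ_t)(s_t,a_t)$ and $d_t=(TQ_t-TQ^*)(s_t,a_t)$. Step 3 and $TQ^*=Q^*$ give, for every $(s,a)$,

$$z_t(s,a)=(1-\tilde\gamma_t(s,a))\,e_t(s,a)+\tilde\gamma_t(s,a)(d_t+w_t),\qquad|d_t|\le\delta\|e_t\|.\tag{7}$$

By (2), $\mathbb E[y_t|\mathcal F_t]=(TQ_t)(s_t,a_t)$, so $\mathbb E[w_t|\mathcal F_t]=0$ and $|w_t|\le2K$. By (4) and Fact 1, almost surely

$$\sum_t\tilde\gamma_t(s,a)\,w_t\ \text{ converges for every }(s,a).\tag{8}$$

Fix a sample path on which (4) and (8) hold. The rest of the proof is deterministic.

*2) Choose one entry.* Let $L=\limsup_t\|e_t\|<\infty$, and suppose that $L>0$. There are finitely many pairs, so some pair has $\limsup_te_t(s,a)=L$ or $\liminf_te_t(s,a)=-L$. Relations (4), (5), (7), and (8) are preserved when we negate $e,z,d,w$ and reverse the order of the states. We may therefore assume the first alternative.

Among the pairs with $\limsup_te_t(s,a)=L$, fix one with the *smallest* $s$. By this minimality and $\delta<1$, there is a number $c<L$ such that

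$$c>\delta L\qquad\text{and, if }s>0,\qquad c>\limsup_te_t(s-1,a).\tag{9}$$

Define

$$\alpha_t=\tilde\gamma_t(s,a),\qquad\rho_t=\sum_{k\ge t}\alpha_kw_k,\qquad x_t=e_t(s,a)+\rho_t-c.$$

By (8), $\rho_t\to0$. Hence $\limsup_tx_t=L-c>0$.

*3) That entry contracts.* Let $t$ be large. By (5), one of two cases occurs.

- If $s>0$ and $e_{t+1}(s,a)\le e_{t+1}(s-1,a)$, then (9) gives
$$x_{t+1}\le e_{t+1}(s-1,a)+\rho_{t+1}-c\le0.$$
- If $e_{t+1}(s,a)\le z_t(s,a)$, then (7), the identity $\alpha_tw_t+\rho_{t+1}=\rho_t$, and (9) give
$$x_{t+1}\le(1-\alpha_t)x_t+\alpha_t\big(\delta\|e_t\|+\rho_t-c\big)\le(1-\alpha_t)x_t.$$

In both cases,

$$x_{t+1}^+\le(1-\alpha_t)\,x_t^+.$$

Since $0\le\alpha_t\le1$ and $\sum_t\alpha_t=\infty$, it follows that $x_t^+\to0$. This contradicts $\limsup_tx_t>0$. Therefore $L=0$. ∎

### D. Proof of Theorem 2

*Part 1.* We have $p(0|s,a)>0$ for all $(s,a)$, because all users may decline. Assumption 1 gives $\mathbb P[N_p\ge1|s]\ge1-F_{N_p}(0|0)>0$. Hence $p(s+1|s,a)>0$ for $s<S$, because all holders may renew while exactly one new user orders. Let $\eta>0$ be the smallest of these finitely many transition probabilities. Then

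$$\mathbb P[s_{t+1}=0\mid\mathcal F_t]\ge\eta,\qquad\mathbb P[s_{t+1}=s+1\mid\mathcal F_t]\ge\eta\,\mathbf 1\{s_t=s\}\quad(s<S).$$

Applying Fact 2 to the states $0,1,\dots,S$ in turn shows that each is visited infinitely often, almost surely.

Now fix $(s,a)$. Exploration selects $a$ with probability $\epsilon_t/M$, so under (6),

$$\sum_t\mathbb E[\tilde\epsilon_t(s,a)\mid\mathcal G_t]\ge\sum_t\mathbf 1\{s_t=s\}\frac{\epsilon_t^2}{M}=\frac1M\sum_{n\ge1}\frac1{1+n}=\infty.$$

By Fact 2, $\sum_t\tilde\epsilon_t(s,a)=\infty$ almost surely. Moreover, $\tilde\epsilon_t(s,a)$ is at most $(1+n)^{-1/2}$ at the $n$th visit to $s$, and it is zero when $s_t\ne s$. This proves (3).

In particular, $(s,a)$ is visited infinitely often. The nonzero terms of $\tilde\gamma_t(s,a)$ are therefore exactly $1/2,1/3,\dots$, which proves (4).

*Part 2.* Theorem 1 gives $\|e_t\|\to0$ almost surely. If every price is optimal at every state, the other claims are immediate. Otherwise, let

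$$g=\min_{(s,a):\,a\notin\mathcal A^*(s)}\Big[\max_bQ^*(s,b)-Q^*(s,a)\Big]>0.$$

Whenever $\|e_t\|<g/2$, every maximizer of $Q_t(s,\cdot)$ lies in $\mathcal A^*(s)$, for every $s$. Thus all greedy policies are optimal from some time on. Finally, (3) gives $\epsilon_t=\sum_{s,a}\tilde\epsilon_t(s,a)\to0$, so almost surely

$$\mathbb P[a_t\notin\mathcal A^*(s_t)\mid\mathcal G_t]\le\epsilon_t+\mathbf 1\{\|e_t\|\ge g/2\}\to0.\qquad∎$$
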